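# Sharp Limits on Safeguard Growth in the Multiplier-Penalty Method for Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplier-penalty method of Kanzow, Karl, Steck and Wachsmuth for jointly convex generalized Nash equilibrium problems combines a bounded multiplier safeguard with increases of the penalty parameter. We determine how far these devices can be relaxed for monotone games with weakly compact strategy sets and a weakly lower semicontinuous Nikaido-Isoda function. Subproblems are solved exactly and the initial multiplier is zero.

Suppose that the penalty parameter is constant and the $k$-th multiplier is projected onto the ball of radius $ck^q$. Then all weak limit points are normalized equilibria, for every such game, if and only if $0<q<1/3$. The lower bound is an infinite-dimensional quadratic zero-sum game with a unique equilibrium, at which the Zowe-Kurcyusz condition holds. Its multiplier iterates are $O(k^{1/3})$, yet its primal iterates have a strong limit point which is not an equilibrium. The same construction shows that, without a safeguard, a prescribed nondecreasing penalty sequence works for every such game if and only if it always doubles within a fixed number of steps.

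## 1 Introduction

Let $N$ players choose strategies $x^\nu$ from real Banach spaces $X_\nu$. We put $X:=X_1\times\dots\times X_N$ and write $x=(x^\nu,x^{-\nu})$ as usual. In a jointly convex generalized Nash equilibrium problem (GNEP), player $\nu$ faces the problem

$$\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad (x^\nu,x^{-\nu})\in\mathcal F:=\{x\in C: g(x)\in K\}. \tag{1}$$

Here $C=C_1\times\dots\times C_N$ collects the individual constraints, and $K$ is a cone in a Banach space $Y$ which is embedded into a Hilbert space $H$.

Kanzow, Karl, Steck and Wachsmuth [7] treat (1) by an augmented Lagrangian method in $H$ and prove that its weak limit points are normalized equilibria. Their method replaces the multiplier iterate $\lambda_k$ by an element $w_k$ of a fixed bounded set, the *safeguard*. It also raises the penalty parameter $\rho_k$ whenever a progress test fails. For pointwise state constraints, multipliers typically lie in $Y^*$ but not in $H$, so that no safeguard contains one. In the state-constrained experiments of [7], the penalty parameter reaches $10^{10}$. It is therefore natural to keep $\rho_k$ constant and let the safeguard grow instead.

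Several results bear on this idea. For convex optimization, the classical choice $w_k=\lambda_k$ works with a constant penalty parameter even if no multiplier exists [11], see also [6]. For monotone variational inequalities, the classical method is a proximal point iteration [12], whose standard convergence theory requires a multiplier in $H$. Safeguarded methods keep $\rho_k$ bounded under error bound conditions, which also presuppose such a multiplier [9]. The example of [8] in favor of safeguarding uses a nonconvex constraint function.

Closest to our work are the *elastic* safeguards of De Marchi, Hoheisel and Mehlitz [6] and of Birgin, De Marchi and Mehlitz [3] for optimization problems. In [3], the safeguard is enlarged only together with the penalty parameter, and $\|w_k\|^2/\rho_k\to0$ whenever $\rho_k\to\infty$. None of these results covers games with a constant penalty parameter and unbounded multiplier iterates.

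We show that this regime has a sharp threshold. For monotone games in the sense of Assumption 2.1, exact subproblem solutions and $\lambda_0=0$, we prove the following.

* Let $\rho_k$ be constant and let $w_k$ be the projection of $\lambda_k$ onto the ball of radius $R(k)$. If $R^2$ is concave, $R(k)\to\infty$ and $R(k)=o(k^{1/3})$, then all weak limit points are normalized equilibria. No constraint qualification is needed (Theorem 4.3).
* For every constant penalty parameter and every $\varepsilon>0$, there is a quadratic zero-sum game for which the classical method satisfies $\|\lambda_k\|\le\varepsilon k^{1/3}$ and has a feasible strong limit point that is not an equilibrium. The game has a unique equilibrium, and the Zowe-Kurcyusz condition holds there (Theorem 6.1). Hence no safeguard that accepts all multipliers of this size can work.
* With prescribed penalty parameters bounded away from zero, the classical method works for all monotone games if and only if $\sum_{i<k}\rho_i=O\big((\sum_{i<k}\rho_i^2)^{1/2}\big)$ (Theorem 6.4).

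Section 2 fixes the problem class, and Section 3 states the method with its basic inequalities. Section 4 proves convergence below the threshold. We construct the counterexamples in Section 5, derive the lower bounds in Section 6, and close with some remarks in Section 7.

**Notation:** The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ without subscript refer to $H$, and $\langle\cdot,\cdot\rangle$ is a duality pairing. A weak limit point is the limit of a weakly convergent subsequence. Statement numbers in [7] refer to the preprint.

## 2 Preliminaries

### 2.1 Monotone Games

We work in the framework of [7]. Each $\theta_\nu(\cdot,x^{-\nu})$ is convex and continuously differentiable, each $C_\nu$ is closed and convex, and $\mathcal F\neq\emptyset$. We have $K=Y\cap K_H$ for a closed convex cone $K_H\subseteq H$ with polar $K_H^\circ$. The map $g:X\to Y$ is continuously differentiable and concave with respect to $K$. Consequently, the functions $\operatorname{dist}(g(\cdot),K_H)$ and $(\lambda,g(\cdot))$ with $\lambda\in K_H^\circ$ are convex [7, Lemma 2.4].

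The pseudo-gradient and the Nikaido-Isoda function are

$$F(x):=\big(D_{x^\nu}\theta_\nu(x)\big)_{\nu=1}^N,\qquad \Psi(x,y):=\sum_{\nu=1}^N\big[\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu})\big].$$

A point $\bar x\in\mathcal F$ is a *generalized Nash equilibrium* if it solves (1) for every $\nu$. It is a *normalized equilibrium* if it has the stronger property that $\Psi(\bar x,y)\le0$ for all $y\in\mathcal F$.

**Assumption 2.1.** *The set $C$ is weakly compact, $\Psi(\cdot,y)$ is weakly lower semicontinuous for every $y$, and $F$ is monotone on $C$.*

We call such a problem a *monotone game*. The first two conditions are those under which [7] obtains solvable subproblems. The state-constrained elliptic games of [7, Section 6.1] satisfy all three.

### 2.2 Regular Quadratic Games

The Zowe-Kurcyusz condition at $\bar x\in\mathcal F$ reads

$$g'(\bar x)\operatorname{cone}(C-\bar x)-\operatorname{cone}(K-g(\bar x))=Y. \tag{2}$$

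At a normalized equilibrium, it provides a multiplier in $Y^*$ [13]. Our counterexamples belong to the following class.

**Definition 2.2.** *A* regular quadratic game *is a monotone two-player zero-sum game with Hilbert strategy spaces, continuous quadratic objectives and affine $g$, which has exactly one generalized Nash equilibrium and satisfies (2) at that point.*

## 3 The Multiplier-Penalty Method with Growing Safeguards

Let $(\cdot)_-$ denote the projection onto $K_H^\circ$. The following is Algorithm 3.2 of [7], with prescribed penalty parameters and a safeguard that depends on $k$.

**Algorithm 3.1.**

*(S.0) Choose sequences $\rho_k>0$ and $R_k\in[0,\infty]$. Set $\lambda_0:=0$ and $k:=0$.*

*(S.1) Let $w_k$ be the projection of $\lambda_k$ onto $\{w\in H:\|w\|\le R_k\}$.*

*(S.2) Compute a Nash equilibrium $x_{k+1}$ of the problems*

$$\min_{x^\nu\in C_\nu}\ \theta_\nu(x)+\frac{\rho_k}{2}\big\|(g(x)+w_k/\rho_k)_-\big\|^2.$$

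*(S.3) Set $\lambda_{k+1}:=(w_k+\rho_kg(x_{k+1}))_-$, increase $k$ by one, and return to (S.1).*

Under Assumption 2.1, step (S.2) has a solution [7, Lemma 4.2]. The choice $R_k\equiv\infty$ is the *classical method*. We say that the algorithm *succeeds* on a game if, in every run, every weak limit point of $(x_k)$ is a normalized equilibrium.

We use the abbreviations

$$v_{k+1}:=\frac{\lambda_{k+1}-w_k}{\rho_k},\qquad \sigma_k:=\sum_{i<k}\rho_i,\qquad Q_k:=\Big(\sum_{i<k}\rho_i^2\Big)^{1/2}.$$

The next two lemmas collect standard facts, cf. [4, 7, 12].

**Lemma 3.2.** *For a monotone game, there is an $M>0$ such that the following hold for all $k,l\ge1$ and $y\in\mathcal F$.*

*(a) $\operatorname{dist}(g(x_k),K_H)\le\|v_k\|$ and $\Psi(x_k,y)\le\langle F(x_k),x_k-y\rangle\le-(\lambda_k,v_k)$.*

*(b) $(\lambda_k-\lambda_l,v_k-v_l)\le0$. Moreover, all solutions of (S.2) yield the same $\lambda_{k+1}$, also for $k=0$.*

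*(c) $(\lambda_k,v_k)\le\langle F(y),y-x_k\rangle$ and $(\lambda_k,v_k)\le M$.*

*(d) If $v_k\to0$, then all weak limit points of $(x_k)$ are feasible. If also $\liminf_k(\lambda_k,v_k)\ge0$, then they are normalized equilibria.*

*Proof.* By Moreau's decomposition, $g(x_k)-v_k$ lies in $K_H$ and is orthogonal to $\lambda_k$. The optimality conditions of (S.2) and the convexity of $(\lambda_k,g(\cdot))$ therefore give

$$\langle F(x_k),x_k-x\rangle\le(\lambda_k,g(x))-(\lambda_k,v_k)\qquad\forall x\in C.$$

Taking $x=y$ and using the convexity of each $\theta_\nu$ in $x^\nu$ proves (a). Taking $x=x_l$ gives

$$\langle F(x_k),x_k-x_l\rangle\le(\lambda_k,v_l-v_k). \tag{3}$$

We add (3) to its counterpart with $k$ and $l$ exchanged and use monotonicity to obtain the inequality in (b). For two solutions of one subproblem, with multipliers $\lambda$ and $\lambda'$, the same argument gives $\|\lambda-\lambda'\|^2\le0$.

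Part (c) follows from (a), monotonicity and the boundedness of $C$. Part (d) follows from (a), since $\operatorname{dist}(g(\cdot),K_H)$ and $\Psi(\cdot,y)$ are weakly lower semicontinuous. $\square$

**Lemma 3.3.** *For the classical method on a monotone game, $\|v_k\|$ is nonincreasing and*

$$\|\lambda_k\|^2+Q_k^2\|v_k\|^2\le2\sum_{i=1}^k\rho_{i-1}(\lambda_i,v_i). \tag{4}$$

*Proof.* Since $\lambda_{k+1}-\lambda_k=\rho_kv_{k+1}$, Lemma 3.2(b) gives $(v_{k+1},v_{k+1}-v_k)\le0$. Hence $\|v_{k+1}\|\le\|v_k\|$. Now sum the identities $\|\lambda_i\|^2-\|\lambda_{i-1}\|^2+\rho_{i-1}^2\|v_i\|^2=2\rho_{i-1}(\lambda_i,v_i)$. $\square$

## 4 Convergence with a Constant Penalty Parameter

In this section the game is monotone, $\rho_k\equiv\rho$, and $R_k=R(k)$, where

$$R:[0,\infty)\to[0,\infty)\ \text{ is unbounded and }\ R^2\text{ is concave}. \tag{5}$$

Then $R$ is concave, nondecreasing, and positive on $(0,\infty)$. Put

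$$\Delta_k:=w_{k+1}-w_k,\qquad \eta_k:=\lambda_k-w_k,$$

so that $\rho v_{k+1}=\Delta_k+\eta_{k+1}$. The vector $\eta_k$ is a nonnegative multiple of $w_k$, and it vanishes unless $\|w_k\|=R_k$. Inserting $w_k=\lambda_{k+1}-\rho v_{k+1}$ and using Lemma 3.2(b) and (c), we obtain for $k,l\ge0$

$$\|\lambda_{k+1}-\lambda_{l+1}\|^2+\rho^2\|v_{k+1}-v_{l+1}\|^2\le\|w_k-w_l\|^2, \tag{6}$$

$$\|\lambda_{k+1}\|^2\le R_k^2+2\rho M. \tag{7}$$

The proof rests on two observations. First, $n$ steps move $w_k$ by at most $R(n)$, however large $k$ is. Second, the increments $\Delta_i$ change little on suitable windows of length of order $\sqrt k$. Together, they bound $\|\Delta_k\|$ by a multiple of $R(\sqrt k)/\sqrt k$. The first observation is in the spirit of Moreau's estimates for projections onto moving sets [10].

**Lemma 4.1.** *We have $\|w_{k+n}-w_k\|\le R(n)$ for all $k\ge0$ and $n\ge1$.*

*Proof.* We use induction on $k$. The case $k=0$ holds because $w_0=0$. Suppose that the claim holds for $k-1$, and put $l:=k+n$. By (6), $\|\lambda_l-\lambda_k\|\le R(n)$. Since $\|w_k\|\le R_l$, the projection inequality gives $(\eta_l,w_l-w_k)\ge0$.

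If $(\eta_k,w_l-w_k)\le0$, it follows that $\|w_l-w_k\|^2\le(\lambda_l-\lambda_k,w_l-w_k)$, which proves the claim. Otherwise, $\|w_k\|=R_k$ and $(w_k,w_l-w_k)>0$. In that case the concavity of $R^2$ yields

$$\|w_l-w_k\|^2\le\|w_l\|^2-\|w_k\|^2\le R(k+n)^2-R(k)^2\le R(n)^2.\qquad\square$$

**Lemma 4.2.** *The numbers $E_k:=\|\Delta_k\|^2+2\|\eta_{k+1}\|(R_{k+1}-R_k)$ satisfy, for $k\ge1$,*

$$E_k+\tfrac12\|\Delta_k-\Delta_{k-1}\|^2\le E_{k-1},\qquad \|\Delta_k\|^2\le E_k\le\|\Delta_k\|^2+\frac{2\rho M}{k+1}.$$

*Proof.* Put $e:=\eta_{k+1}-\eta_k$. For $l=k-1$, inequality (6) reads

$$\|\Delta_k\|^2+2(\Delta_k,e)+\|e\|^2+\|\Delta_k-\Delta_{k-1}+e\|^2\le\|\Delta_{k-1}\|^2.$$

The last two terms on the left sum to at least $\frac12\|\Delta_k-\Delta_{k-1}\|^2$. Furthermore,

$$(\Delta_k,e)=(\eta_{k+1},w_{k+1}-w_k)+(\eta_k,w_k-w_{k+1})\ge\big(\|\eta_{k+1}\|-\|\eta_k\|\big)(R_{k+1}-R_k).$$

The first assertion follows because $R_{k+1}-R_k\le R_k-R_{k-1}$. For the second, (7) implies $\|\eta_{k+1}\|\le\rho M/R_{k+1}$, and concavity gives $R_{k+1}-R_k\le R_{k+1}/(k+1)$. $\square$

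**Theorem 4.3.** *Consider a monotone game, let $\rho_k\equiv\rho$, and let $R_k=R(k)$ with $R$ as in (5). For every run of Algorithm 3.1, there is a $c>0$ such that, for all $k\ge1$,*

$$\|w_{k+1}-w_k\|\le c\,\frac{R(\sqrt k)}{\sqrt k}, \tag{8}$$

$$\operatorname{dist}(g(x_{k+1}),K_H)\le c\Big(\frac1{R(k)}+\frac{R(\sqrt k)}{\sqrt k}\Big),\qquad \sup_{y\in\mathcal F}\Psi(x_{k+1},y)\le c\,\frac{R(k)R(\sqrt k)}{\sqrt k}. \tag{9}$$

*If $R(t)=o(t^{1/3})$ as $t\to\infty$, then the algorithm succeeds.*

*Proof.* Let $k\ge64$ and $n:=\lfloor\sqrt k/8\rfloor\ge\sqrt k/16$. By Lemma 4.2,

$$\sum_{i>k}\|\Delta_i-\Delta_{i-1}\|^2\le2E_k.$$

The set $\{k+1,\dots,2k\}$ contains at least $k/(2n)$ disjoint windows of $n$ consecutive indices. On one of them, say $I$, the part of the above sum is at most $4nE_k/k$. The Cauchy-Schwarz inequality gives

$$\|\Delta_i-\Delta_l\|\le2n\sqrt{E_k/k}\qquad\forall i,l\in I.$$

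By Lemma 4.1, the mean of the $\Delta_i$ over $I$ has norm at most $R(n)/n$. Hence $\|\Delta_l\|\le R(n)/n+2n\sqrt{E_k/k}$ for $l\in I$, and Lemma 4.2 yields

$$E_{2k}\le E_l\le\frac{2R(n)^2}{n^2}+\frac{8n^2}{k}E_k+\frac{2\rho M}{k}\le\frac{E_k}{8}+\frac{512R(\sqrt k)^2+2\rho M}{k}.$$

Thus $\tilde E_k:=kE_k/R(\sqrt k)^2$ satisfies

$$\tilde E_{2k}\le\tfrac14\tilde E_k+1024+4\rho M/R(1)^2,$$

so it is bounded along the powers of two. Since $\tilde E_k\le2\tilde E_{2^j}$ for $2^j\le k<2^{j+1}$, the whole sequence is bounded. This proves (8).

From $\rho v_{k+1}=\Delta_k+\eta_{k+1}$ and $(\lambda_{k+1},\eta_{k+1})\ge0$, we get

$$\|v_{k+1}\|\le\frac{\|\Delta_k\|}{\rho}+\frac{M}{R_{k+1}},\qquad -(\lambda_{k+1},v_{k+1})\le\frac{\|\lambda_{k+1}\|\,\|\Delta_k\|}{\rho}.$$

Together with (7), (8) and Lemma 3.2(a), this proves (9). If $R(t)=o(t^{1/3})$, both right-hand sides tend to zero because $\frac13+\frac16=\frac12$. Lemma 3.2(d) completes the proof. $\square$

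**Remark 4.4.** Neither the unboundedness of $R$ nor monotonicity can be omitted. In the following examples, $C=[-1,1]^N$, $g(x)=x$ and $K=\{0\}$.

(a) If $R_k\le\bar R$ for all $k$, take $N=1$ and $\theta_1(x)=(\bar R+\rho+1)x$. Then $x_k=-1$ for all $k\ge1$.

(b) Take $N=2$ and $\theta_1=\theta_2=-2\rho x^1x^2$. If $w_k=(\omega,\omega)$, then (S.2) is solved by $(-1,-1)$ when $\omega\ge0$ and by $(1,1)$ when $\omega<0$. For arbitrary radii, this gives a run without feasible limit points.

## 5 A Family of Counterexamples

In this section we consider the classical method with prescribed penalty parameters satisfying $\rho_*:=\inf_k\rho_k>0$. Note that $Q_k^2\ge\rho_*\sigma_k$. It is helpful to regard $\sigma_k$ as time.

The idea is as follows. A scalar $\xi$ is minimized subject to $\xi+s(\tau)\ge0$ for $\tau\in[0,1]$, where $s(0)=0$. The multiplier iterates concentrate near $\tau=0$, so their total mass can fall only slowly while $\xi$ is small. We add blocks of equality constraints, each of which acts as a delay line. Block $j$ transports a pulse which arrives at a late time $t_j$ and forces a small but rapid loss of mass. This is incompatible with $\xi_k\to0$.

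The analysis of averaged shifts by sums of independent random variables is familiar from the theory of Krasnosel'skiĭ-Mann iterations [2, 5]. The Hilbert norm below uses the dyadic decomposition of Rademacher and Menshov.

### 5.1 Construction of the Game

The data are integers $L_j\ge36$ and $k_j\ge1$, numbers $\delta_j>0$ for $j\ge1$, and a continuous nondecreasing function $s$ on $[0,1]$ with $s(0)=0$. We put

$$t_j:=\sigma_{k_j},\qquad \ell_j:=\frac{t_j}{L_j},\qquad h_j:=\frac{t_j}{L_j^2},\qquad n_j:=L_j^2+4L_j+2,\qquad m_j:=\frac{9\delta_j}{\ell_j}.$$

**Assumption 5.1.** *The data satisfy:*

*(a) $L_j\to\infty$, and $Q_{k_j}\le\ell_j$ for all $j$.*

*(b) $\sum_j\delta_j\le1/8$, $\ \sum_j\delta_j\log L_j<\infty$, and $\sum_{i>j}\delta_i=o(\delta_j)$.*

*(c) $t_j\int_0^{m_j}\big(s(m_j)-s(\tau)\big)\,d\tau\ge9$ for all large $j$.*

Part (a) implies $h_j=\ell_j^2/t_j\ge\rho_*$. Hence $\ell_j\ge\rho_*L_j\to\infty$ and $m_j\to0$.

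**Spaces.** Bisect $\{1,\dots,n_j\}$ repeatedly into nearly equal left and right intervals until only singletons remain. The resulting tree $\mathcal J_j$ has at most $\kappa_j:=2+\log_2n_j$ generations. For $u\in\mathbb R^{n_j}$, let $u(J):=\sum_{i\in J}u_i$ and $|u|_j^2:=\sum_{J\in\mathcal J_j}u(J)^2$. Then

$$\|u\|_2^2\le|u|_j^2\le\kappa_j\|u\|_1^2,\qquad \Big|\sum_{l=1}^{i}u_l\Big|\le\sqrt{\kappa_j}\,|u|_j,\qquad \Big|\sum_{1\le l\le i\le n_j}u_lu_i'\Big|\le2|u|_j|u'|_j. \tag{10}$$

The first estimate holds because all singletons belong to $\mathcal J_j$ and the intervals of one generation are disjoint. For the second, write $\{1,\dots,i\}$ as a disjoint union of at most $\kappa_j$ intervals from $\mathcal J_j$. For the third, note that the sum equals $\sum_iu_iu_i'+\sum_Ju(J^{\rm left})u'(J^{\rm right})$.

Put $h_{j,i}:=h_j$ for $i<n_j$ and $h_{j,n_j}:=72\ell_j$. Let $U$ and $W$ be the Hilbert spaces of sequences $u=(u_j)_{j\ge1}$, $u_j\in\mathbb R^{n_j}$, with norms

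$$\|u\|_U^2:=\sum_j\delta_j|u_j|_j^2,\qquad \|u\|_W^2:=\sum_j\delta_j\sum_{i=1}^{n_j}\frac{u_{j,i}^2}{h_{j,i}}.$$

Since $h_{j,i}\ge\rho_*$, the space $U$ embeds continuously into $W$.

**Objectives.** Let $X_1=X_2:=\mathbb R\times U$. Put $d_{j,i}:=1$ for $1\le i\le8L_j+1$ and $d_{j,i}:=0$ for all other integers $i$. For $x=(\xi,u)$ and $x'=(\xi',u')$, define

$$a(x,x'):=\sum_j\delta_j\Big[\sum_{1\le l\le i\le n_j}u_{j,l}u'_{j,i}+u_{j,n_j}\xi'-\xi u'_{j,n_j}\Big],\qquad f(x):=\xi-\sum_j\delta_j\sum_{i=1}^{n_j}d_{j,i}u_{j,i}.$$

Both forms are continuous by (10) and Assumption 5.1(b). Moreover,

$$a(x,x)=\frac12\sum_j\delta_j\Big[\Big(\sum_iu_{j,i}\Big)^2+\sum_iu_{j,i}^2\Big]\ge0.$$

The objectives are

$$\theta_1(x^1,x^2):=\tfrac12a(x^1+x^2,x^1-x^2)+f(x^1-x^2),\qquad\theta_2:=-\theta_1.$$

At a symmetric point $(x,x)$, both components of $F$ equal $a(x,\cdot)+f$.

**Constraints.** With $r^2:=36\sum_j\delta_j\kappa_j$, let

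$$C_1=C_2:=[-1,1]\times\{u:\|u\|_U\le r\},$$

$$Y:=(C[0,1]\times U)^2,\qquad H:=(L^2(0,1)\times W)^2,\qquad K_H:=(L^2_+(0,1)\times\{0\})^2.$$

For $x^\nu=(\xi^\nu,u^\nu)$, put $g(x):=\big((\xi^\nu+s,\,u^\nu)\big)_{\nu=1,2}$.

**Lemma 5.2.** *Under Assumption 5.1, this is a regular quadratic game with equilibrium $\bar x=0$.*

*Proof.* The function $\theta_1$ is convex in $x^1$ and concave in $x^2$, so $F$ is monotone. For the same reason, $\Psi(x,y)=\theta_1(x^1,y^2)-\theta_1(y^1,x^2)$ is convex and continuous in $x$, hence weakly lower semicontinuous. The set $C$ is weakly compact.

A point is feasible if and only if $u^\nu=0$ and $\xi^\nu\in[0,1]$ for both players. On this set $\theta_1=\xi^1-\xi^2$, so $0$ is the only generalized Nash equilibrium.

Finally, $0$ is an interior point of $C$, and $K\subseteq\operatorname{cone}(K-g(0))$. Every continuous function is a constant minus a nonnegative function. Hence $g'(0)X-K=Y$, which gives (2). $\square$

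### 5.2 The Iterates

We now describe the run of the classical method. Within a single block, we omit the index $j$.

**Lemma 5.3.** *Under Assumption 5.1, the classical method has exactly one run. In it, $x_k$ consists of two copies of a point $(\xi_k,u^k)$, and $\lambda_k$ consists of two copies of $(-p_k,z^k)$, where*

$$p_{k+1}=\max\{0,\ p_k-\rho_k(\xi_{k+1}+s)\},\qquad z^{k+1}=z^k+\rho_ku^{k+1}. \tag{11}$$

*In each block, the numbers $b_0^k:=0$ and $b_i^k:=d_i-z_i^k/h_i$ satisfy*

$$u_i^{k+1}=b_i^{k+1}-b_{i-1}^{k+1}+\mathbf 1_{i=n}\,\xi_{k+1},\qquad b_i^{k+1}=\frac{h_ib_i^k+\rho_k\big(b_{i-1}^{k+1}-\mathbf 1_{i=n}\,\xi_{k+1}\big)}{h_i+\rho_k}. \tag{12}$$

*Moreover:*

*(a) For $0\le i<n$, we have $b_i^k=\mathbb E\,d_{i-Z_k}$, where $Z_k$ is a nonnegative integer random variable with mean $\sigma_k/h$ and variance $\sigma_k/h+Q_k^2/h^2$.*

*(b) We have $|u_n^k|\le4$ in each block, and $(x_k)$ is relatively compact in $X$.*

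*(c) If $|\xi_k|<1$, then $\mu_k:=\int_0^1p_k\,d\tau=1+\sum_j\delta_ju^k_{j,n_j}$.*

*Proof.* We proceed by induction and look for a symmetric solution of (S.2). At a symmetric point, (S.3) becomes (11). The derivative of a player's augmented objective with respect to $u$ vanishes if and only if, in each block,

$$\sum_{l=1}^{i}u_l^{k+1}-\mathbf 1_{i=n}\,\xi_{k+1}-d_i+z_i^{k+1}/h_i=0\qquad(1\le i\le n).$$

Given (11), this is equivalent to (12). For any trial value $\xi_{k+1}\in[-1,1]$, the equations (12) determine $b^{k+1}$ and $u^{k+1}$.

For $i<n$, they give

$$b_i^{k+1}=\sum_{l=0}^{i}(1-\pi)\pi^l\,b^k_{i-l},\qquad \pi:=\frac{\rho_k}{h+\rho_k}.$$

This is convolution with a geometric distribution of mean $\rho_k/h$ and variance $\rho_k/h+\rho_k^2/h^2$. Since $b^0=d$, assertion (a) follows.

By (a), we have $0\le b_i^{k+1}\le1$ for $i<n$. Also $\sum_{i<n}|u_i^{k+1}|\le2$, because $d$ has total variation $2$. From $b_n^0=0$ and (12), we get $|b_n^{k+1}|\le2$ and $|u_n^{k+1}|\le4$. Thus $|u_j^{k+1}|_j^2\le36\kappa_j$ for every $j$, by (10). This shows $\|u^{k+1}\|_U\le r$. It also proves (b), since the blocks are finite-dimensional and $\sum_j\delta_j\kappa_j<\infty$.

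The derivative with respect to $\xi$ is

$$D:=1+\sum_j\delta_ju^{k+1}_{j,n_j}-\int_0^1p_{k+1}\,d\tau.$$

It depends continuously on the trial value. We can therefore choose $\xi_{k+1}\in[-1,1]$ such that $D\cdot(\xi-\xi_{k+1})\ge0$ for all $\xi\in[-1,1]$. By convexity, the resulting point solves (S.2), and (c) holds.

It remains to prove uniqueness. The continuous function $p_{k+1}$ is not identically zero. Otherwise $D\ge1/2$, so that $\xi_{k+1}=-1$ and $p_{k+1}(0)\ge\rho_k$, a contradiction. By Lemma 3.2(b), any solution of (S.2) produces the same $\lambda_{k+1}$. The update (11), applied to each player, then determines that player's $u$. On the set where $p_{k+1}>0$, it also determines that player's $\xi$. $\square$

**Lemma 5.4.** *Under Assumption 5.1, for all $k\ge1$ and $m\in(0,1]$,*

$$\tfrac12\|\lambda_k\|^2+Q_k^2\|v_k\|^2\le\frac8m+4\sigma_ks(m)+36\sum_j\delta_j\min\{\sigma_k,\ell_j\}.$$

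*Proof.* Lemma 3.2(a) with $y=0$ and the inequality $a(x,x)\ge0$ give $(\lambda_l,v_l)\le-2f(\xi_l,u^l)$. By (4) and (11),

$$\|\lambda_k\|^2+Q_k^2\|v_k\|^2\le-4\sum_{l=1}^k\rho_{l-1}\xi_l+4\sum_j\delta_j\sum_id_{j,i}z^k_{j,i}.$$

From (11), we have $-\sum_{l=1}^k\rho_{l-1}\xi_l\le p_k(\tau)+\sigma_ks(\tau)$ for all $\tau$. Averaging over $(0,m)$ bounds the first term on the right by

$$4\|\lambda_k\|/\sqrt m+4\sigma_ks(m)\le\tfrac12\|\lambda_k\|^2+8/m+4\sigma_ks(m).$$

For the second term, note that $8L+1<n$. In each block we therefore have both

$$\sum_id_iz_i^k=\sum_{l=1}^k\rho_{l-1}b^l_{8L+1}\le\sigma_k\qquad\text{and}\qquad\sum_id_iz_i^k=h\sum_{i=1}^{8L+1}(1-b_i^k)\le9\ell.\qquad\square$$

### 5.3 A Limit Point That Is Not an Equilibrium

Let $I_j:=\{k:t_j/2\le\sigma_k\le t_j\}$. The additional hypothesis below says that the earlier blocks have nearly come to rest when the $j$-th pulse arrives.

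**Theorem 5.5.** *Let Assumption 5.1 hold, and suppose that*

$$\max_{k\in I_j}\|v_k\|\cdot\sum_{i<j}\sqrt{\delta_i\ell_i}=o(\delta_j). \tag{13}$$

*Then $v_k\to0$, and $(x_k)$ has a feasible strong limit point which is not a generalized Nash equilibrium.*

*Proof.* By (13) and Lemma 3.3, we have $v_k\to0$, so all limit points are feasible. In view of Lemmas 5.2 and 5.3(b), it suffices to show that $\xi_k\not\to0$.

Assume that $\xi_k\to0$. We consider block $j$ for large $j$ and omit its index. The terms $o(1)$ refer to $j\to\infty$ and are uniform in $k$. Note that $\min I_j\to\infty$.

Let $k'$ be the largest index with $\sigma_{k'}\le t-8\ell$. Since $\rho_i\le Q_{k_j}\le\ell$ for $i<k_j$, we have $\sigma_{k'}\ge t-9\ell$. Put $I':=\{k\in I_j:k\le k'\}$.

*Step 1: The pulse arrives between $k'$ and $k_j$.* By Lemma 5.3(a),

$$b^k_{n-1}=\mathbb P\big(|Z_k-L^2|\le4L\big).$$

For $k\le k_j$, the variance of $Z_k$ is at most $t/h+\ell^2/h^2=2L^2$. Its mean is $L^2$ for $k=k_j$ and at most $L^2-8L$ for $k\le k'$. Chebyshev's inequality gives

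$$b^k_{n-1}\le\tfrac18\quad(k\le k'),\qquad b^{k_j}_{n-1}\ge\tfrac78.$$

Solving the recursion (12) for $i=n$ yields

$$b_n^k=\sum_{l=1}^k\beta_{k,l}\big(b^l_{n-1}-\xi_l\big),\qquad0\le\beta_{k,l}\le\frac{\rho_{l-1}}{72\ell},\qquad\sum_l\beta_{k,l}\le1.$$

For every fixed $l_0$, we have $\sum_l\beta_{k,l}|\xi_l|\le\sigma_{l_0}/(72\ell)+\sup_{l>l_0}|\xi_l|$. Since $\ell\to\infty$ and $\xi_l\to0$, this sum is $o(1)$. Hence $b_n^k\ge-o(1)$ for all $k$. Splitting the sum at $l=k'$ also gives $b_n^{k_j}\le\frac18+\frac{9}{72}+o(1)$. By (12),

$$u_n^k\ge-\tfrac18-o(1)\quad(k\in I'),\qquad u_n^{k_j}\le-\tfrac58+o(1).$$

*Step 2: The mass of $p_k$ must drop.* We apply Lemma 5.3(c) for $k\in I_j$. The blocks $i>j$ contribute at most $4\sum_{i>j}\delta_i=o(\delta)$ in absolute value. Since $u^k$ is a component of $v_k$, the definition of $\|\cdot\|_W$ gives

$$\delta_i|u^k_{i,n_i}|\le\sqrt{72\delta_i\ell_i}\,\|v_k\|.$$

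By (13), the blocks $i<j$ also contribute $o(\delta)$. For large $j$, Step 1 and Lemma 5.3(b) therefore yield

$$1-\frac\delta4\le\mu_k\le\frac32\quad(k\in I'),\qquad\mu_{k_j}\le1-\frac\delta2. \tag{14}$$

*Step 3: At index $k'$, a mass of at least $1-\delta/4$ lies in $[0,m]$.* By (11), each $p_k$ is nonnegative and nonincreasing in $\tau$. Define

$$S_k:=\int_0^m\big(p_k(\tau)-p_k(m)\big)\,d\tau\in[0,\mu_k].$$

If $p_k(m)=0$, then $S_k=\mu_k$. If $p_k(m)>0$, then $p_k=p_{k-1}-\rho_{k-1}(\xi_k+s)$ on $[0,m]$, and Assumption 5.1(c) gives

$$S_k\ge S_{k-1}+9\rho_{k-1}/t.$$

Since $L\ge36$, we have $\sum_{k\in I'}\rho_{k-1}\ge t/2-9\ell\ge t/4$. If $p_k(m)>0$ held for all $k\in I'$, we would get $S_{k'}\ge9/4$, contradicting (14). So there is a last $k\in I'$ with $p_k(m)=0$. For this $k$,

$$\int_0^mp_{k'}\,d\tau\ge S_{k'}\ge S_k=\mu_k\ge1-\frac\delta4.$$

*Step 4: The mass cannot drop fast enough.* Applying (11) on $[0,m]$ from $k'$ to $k_j$, we obtain

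$$\mu_{k_j}\ge\int_0^mp_{k'}\,d\tau-9\ell m\Big(\sup_{k>k'}|\xi_k|+s(m)\Big)\ge1-\frac\delta4-81\,\delta\cdot o(1).$$

This contradicts (14) for large $j$. $\square$

## 6 Lower Bounds

We now choose the data of Section 5 in two ways.

### 6.1 Growth of the Safeguard

**Theorem 6.1.** *For all $\rho>0$ and $\varepsilon>0$, there is a regular quadratic game on which the classical method with $\rho_k\equiv\rho$ has a unique run. This run satisfies*

$$\|\lambda_k\|\le\varepsilon k^{1/3}\qquad\forall k\ge0,$$

*and it has a feasible strong limit point which is not a generalized Nash equilibrium.*

*Proof.* Take

$$L_j:=2^{(j+3)^2},\qquad k_j:=L_j^2,\qquad\delta_j:=L_j^{-1/3},\qquad s(\tau):=\sqrt{\rho\tau}.$$

Then $t_j=\rho L_j^2$, $\ Q_{k_j}=\ell_j=\rho L_j$ and $m_j=9L_j^{-4/3}/\rho$. Parts (a) and (b) of Assumption 5.1 are immediate. The expression in part (c) equals $t_j\sqrt\rho\,m_j^{3/2}/3=9$.

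Lemma 5.4 with $m=k^{-2/3}$ gives

$$\tfrac12\|\lambda_k\|^2\le(8+4\rho^{3/2})k^{2/3}+36\rho\Big(\sum_{L_j\le k}L_j^{2/3}+k\sum_{L_j>k}L_j^{-1/3}\Big)=O(k^{2/3}),$$

because $L_{j+1}\ge2L_j$. Hence $\|\lambda_k\|\le c_0k^{1/3}$ for some $c_0>0$ and all $k\ge0$.

The run is therefore also a run of Algorithm 3.1 with $R(t)=c_0t^{1/3}$, in which $w_k=\lambda_k$ for all $k$. Estimate (8) yields $\|v_k\|=O(k^{-1/3})$, so that $\max_{k\in I_j}\|v_k\|=O(\delta_j^2)$. Furthermore,

$$\sum_{i<j}\sqrt{\delta_i\ell_i}=O(L_{j-1}^{1/3})=o(1/\delta_j).$$

Thus (13) holds, and Theorem 5.5 provides the limit point.

Finally, multiply the norm of $H$ by $\varepsilon/c_0$ and both objectives by $(\varepsilon/c_0)^2$. This rescales the objectives in (S.2) and leaves all iterates unchanged. In the new norm, $\|\lambda_k\|\le\varepsilon k^{1/3}$. $\square$

Any safeguarding rule which keeps $w_k=\lambda_k$ whenever $\|\lambda_k\|\le\varepsilon k^{1/3}$ produces this same run, whatever it does with larger multipliers. Combining this with Section 4 gives our main result.

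**Corollary 6.2.** *Let $\rho_k\equiv\rho>0$.*

*(a) Let $R_k=ck^q$ with $c>0$ and $q\ge0$. Algorithm 3.1 succeeds on every monotone game if and only if $0<q<1/3$.*

*(b) If a run of the classical method on a monotone game satisfies $\|\lambda_k\|=o(k^{1/3})$, then all its weak limit points are normalized equilibria. The condition $\|\lambda_k\|=O(k^{1/3})$ is not sufficient, even for regular quadratic games.*

*Proof.* Part (a) follows from Theorem 4.3, Remark 4.4(a) and Theorem 6.1 with $\varepsilon=c$.

For (b), choose for each $\varepsilon>0$ a number $c_\varepsilon\ge0$ with $\|\lambda_k\|^2\le c_\varepsilon+\varepsilon k^{2/3}$ for all $k$, and put

$$R(t)^2:=\log(1+t)+\inf_{\varepsilon>0}\big(c_\varepsilon+\varepsilon t^{2/3}\big).$$

Then $R$ satisfies (5), $R(t)=o(t^{1/3})$, and $\|\lambda_k\|\le R(k)$. Hence Theorem 4.3 applies to the run. The last assertion is Theorem 6.1. $\square$

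**Remark 6.3.** The failure in Theorem 6.1 does not occur in convex optimization, as is known from [11]. In the present setting, the argument is short. Let $F=P'$ for a convex function $P$, and consider the classical method with constant $\rho$. By (3) and Lemma 3.2(a), the numbers $D_k:=P(x_k)+(\lambda_k,v_k)$ satisfy

$$D_k+\rho\|v_{k+1}\|^2\le D_{k+1}\le P(y)\qquad\forall y\in\mathcal F.$$

With Lemma 3.3, this gives $\|v_k\|=o(k^{-1/2})$ and $\|\lambda_k\|=O(k^{1/2})$. Lemma 3.2(d) then applies without any growth assumption.

### 6.2 Growth of the Penalty Parameter

If the safeguard is removed altogether, the penalty parameter has to grow. The next result gives the exact condition.

**Theorem 6.4.** *Let $(\rho_k)$ be a prescribed sequence with $\inf_k\rho_k>0$. The following are equivalent.*

*(i) $\sup_{k\ge1}\sigma_k/Q_k<\infty$.*

*(ii) The classical method succeeds on every monotone game.*

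*(iii) The classical method succeeds on every regular quadratic game.*

*If $(\rho_k)$ is nondecreasing, then (i) holds if and only if there is an $n$ with $\rho_{k+n}\ge2\rho_k$ for all $k$.*

*Proof.* (i) $\Rightarrow$ (ii). By (4) and Lemma 3.2(c), we have $\|v_k\|^2\le2M\sigma_k/Q_k^2=O(1/\sigma_k)\to0$. Hence every subsequence of $(x_k)$ has a further subsequence converging weakly to some $y\in\mathcal F$. Lemma 3.2(c) with this $y$ shows that $\limsup_k(\lambda_k,v_k)\le0$. Now (4) gives $Q_k\|\lambda_k\|\|v_k\|=o(\sigma_k)$. By (i), $(\lambda_k,v_k)\to0$, and Lemma 3.2(d) applies.

The implication (ii) $\Rightarrow$ (iii) is trivial.

(iii) $\Rightarrow$ (i). Suppose that $\sigma_k/Q_k$ is unbounded. We use the data

$$\delta_j:=L_j^{-1/4},\qquad\alpha_j:=2L_j^{-3/4},\qquad s(\tau):=\sum_j\alpha_j\min\{\tau/m_j,1\},$$

where $L_j$ and $k_j$ are chosen inductively. Put $L_1:=2^{16}$. For $j\ge2$, take $L_j\ge L_{j-1}^3$ so large that

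$$\Gamma_j:=\sum_{i<j}\Big(\frac{\alpha_i}{m_i}+\delta_i\ell_i+\sqrt{\delta_i\ell_i}\Big)\le L_j^{1/16}.$$

Once $L_j$ is fixed, choose $k_j$ with $\sigma_{k_j}/Q_{k_j}\ge L_j$.

Assumption 5.1(a) holds by construction. Part (b) holds because $\delta_1=1/16$ and $\delta_{j+1}\le\delta_j^3$, which also gives $\sum_{i>j}\delta_i\le2L_j^{-3/4}$. For part (c), all summands of $s$ are nondecreasing, and the $j$-th one contributes $t_j\alpha_jm_j/2=9$.

To verify (13), we apply Lemma 5.4 with $k\in I_j$ and $m=m_j$. Since $t_j\ge\rho_*L_j^2$ and $m_j\le9L_j^{-5/4}/\rho_*$, we have

$$\frac1{m_j}=\frac{t_jL_j^{-3/4}}9,\qquad s(m_j)\le m_j\Gamma_j+2\alpha_j=O(L_j^{-3/4}),$$

$$\sum_i\delta_i\min\{\sigma_k,\ell_i\}\le\Gamma_j+\delta_j\ell_j+t_j\sum_{i>j}\delta_i=O(t_jL_j^{-3/4}).$$

As $Q_k^2\ge\rho_*t_j/2$, it follows that $\|v_k\|=O(L_j^{-3/8})$ on $I_j$. The left-hand side of (13) is therefore $O(L_j^{-5/16})=o(\delta_j)$. By Theorem 5.5, statement (iii) fails.

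Finally, let $(\rho_k)$ be nondecreasing. Then $\rho_{k-1}\le Q_k\le\sqrt{\rho_{k-1}\sigma_k}$, so (i) is equivalent to $\sigma_k\le c\rho_{k-1}$ for some $c$ and all $k\ge1$. This bound implies $(n+1)\rho_k\le c\rho_{k+n}$, which gives the doubling property for $n\ge2c$. Conversely, the doubling property implies $\sigma_k\le2n\rho_{k-1}$. $\square$

As an example, the classical method fails on some regular quadratic game for $\rho_k=(k+1)^p$ with any $p>0$, and even for $\rho_k=\exp(k^\beta)$ with $0<\beta<1$. With the same penalty parameters and a bounded safeguard, the method succeeds. Indeed, when $\rho_k\to\infty$, the proofs of Lemmas 4.3, 4.4 and Theorem 4.5 in [7] do not use the penalty updating rule. For these schedules, safeguarding is thus a strict improvement already on monotone problems with affine constraints.

## 7 Final Remarks

For monotone games and exact subproblem solutions, the penalty increases of [7] can be replaced by a slowly growing safeguard, and $1/3$ is the exact limit for the growth exponent. The obstruction persists under the Zowe-Kurcyusz condition. In our examples, the multiplier of the inequality constraint is a negative Dirac measure, which lies in $Y^*$ but not in $H$.

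The results have some restrictions. The convergence theorem uses balls whose squared radii are concave in $k$, and it does not treat inexact subproblem solutions. The lower bounds concern penalty sequences fixed in advance and say nothing against the adaptive rule of [7]. The counterexamples are infinite-dimensional and not strongly monotone, so larger safeguards may be admissible for narrower classes of games.
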